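# Whether to Weight under Covariate Shift: The Price of Unknown Sparsity and Specification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Imori and Ing (2025) analyzed two procedures that adapt to unknown sparsity in high-dimensional regression under covariate shift. The importance-weighted one, IWOGA + HDIWIC, tolerates misspecification. The unweighted one, OGA + HDIC, needs a correct model but has a polynomially faster rate when the weights are heavy-tailed. We ask whether one predictor can have both guarantees. It can when the sparsity is known. When it is not, and the weights have a moment of order $q\le1$ under the test distribution, the answer changes from no to yes as $\log p$ grows past $n^{\min\{(1-q)/(1+q),\,1/2\}}$. We determine the exact price of adaptation, including logarithmic factors, and give a family of validation rules that dominates every predictor up to constants. If only the test error matters, a nonlinear predictor that splices the two fits lowers the price polynomially, and it is optimal up to logarithms.

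## 1 Introduction

Under covariate shift, the usual advice is to weight the training sample by the density ratio if the model is misspecified, and not to weight it otherwise (Shimodaira, 2000; Gogolashvili et al., 2023; Ge et al., 2024). An analyst rarely knows which case holds. The amount of weighting is therefore chosen by an information criterion (Shimodaira, 2000) or by importance-weighted cross-validation (Sugiyama et al., 2007). Recently, Zhang et al. (2026) gave a model averaging method that is asymptotically optimal under misspecification and concentrates near the unweighted fit under correct specification. Their analysis is for fixed dimension and bounded weights.

In high dimensions the sparsity is unknown as well. Building on Ing (2020) and Imori and Ing (2025), Cao, Imori and Ing (2025), henceforth CIL, studied the orthogonal greedy algorithm (OGA) and its importance-weighted version (IWOGA). Each is stopped by an information criterion, called HDIC and HDIWIC respectively. CIL proved that both procedures adapt to the sparsity, but left the choice between them to the user.

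Our aim is to determine how well this choice can be made from the data. As an example, let $p$ be polynomial in $n$, let the weights have a test moment of order $q=1/3$, and let the sparsity index be $\xi=1$. Up to logarithms, the best worst-case rates on *correctly specified* models are as follows.

| Requirement on the predictor | Best rate |
|---|---|
| None | $n^{-3/4}$ |
| Its excess test error has the IWOGA + HDIWIC rates under misspecification, at all sparsity levels | $n^{-1/2}$ |
| The same, and it is linear | $n^{-3/8}$ |

The last entry is the rate of IWOGA + HDIWIC itself. In the worst case, then, a linear predictor that keeps this guarantee gains at most a logarithmic factor from a correct model.

The closest phenomena that we know of arise in other models. Liu and Gao (2017) showed that a density estimator can adapt to smoothness or to the contamination level, but not to both. Hanneke et al. (2023) found a gap between oracle and adaptive rates for selecting a class of classifiers in transfer learning. Armstrong et al. (2023) studied adaptation to the unknown bias of a restricted estimator of a scalar. None of these results determines the threshold, the price, or the benefit of nonlinearity in the present problem.

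Section 2.1 gives the setting and recalls the results of CIL. Section 2.2 establishes the price of adaptation for their loss function. Section 3 turns to the excess test error and the spliced predictor. The proofs are in Section 4.

## 2 Convergence rates when the specification is unknown

### 2.1 Framework: notation and assumptions

Let $P$ and $Q$ be the training and test distributions of $(x,y)\in\mathbb R^p\times\mathbb R$, where $p=p_n$. They share the conditional law of $y$ given $x$. Their input densities have a common support, on which the test-to-training ratio $w(x)$ is positive and finite. We call $(P,Q)$ a *population*.

We know $w$ and observe $2n$ independent draws $(x_t,y_t)$ from $P$. The factor 2 allows sample splitting. A *predictor* is any function of $x$ constructed from this information.

Let $f^*(x)=\alpha+\beta^\top x$ be the best linear predictor under $Q$, and let $\varepsilon=y-f^*(x)$. Writing $\|\cdot\|$ for the norm of $L^2(Q)$, the modified conditional prediction error (MCPE) of CIL is
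$$\ell(\hat f)=\|\hat f-f^*\|^2 .$$
Put $\|Z\|_{\psi_\nu}=\inf\{c>0:E\exp(|Z/c|^\nu)\le2\}$. Fix $q\in(0,1]$, $\eta\in(0,2]$, $\gamma\in[0,1)$, $\kappa\in[2,\infty]$, and a constant $L$ that is sufficiently large in terms of $\eta$ and $\kappa$. For $\xi\ge0$, consider the following conditions.

**C1.** $p\ge n$ and $\log p=n^{\gamma+o(1)}$.

**C2.** Each coordinate of $x$ has $\psi_2$-norm at most $L$ under $P$ and $Q$. The errors $\varepsilon$ under $Q$ and $y-E[y\mid x]$ under $P$ have $\psi_\eta$-norm at most $L$ and variance at least $1/L$.

**C3.** $E_Q[w^q]\le L$.

**C4.** The input covariance matrices $\Sigma^{tr}$ and $\Sigma^{te}$ have eigenvalues at least $1/L$. Moreover, $\|\Sigma^{te}-\Sigma^{tr}\|_2\le L$ and $\|E_Qx-E_Px\|_2\le L$.

**C5.** $|\alpha|+\|\beta\|_2\le L$, and $\|\beta_J\|_1\le L\|\beta_J\|_2^{2\xi/(1+2\xi)}$ for all $J\subset\{1,\dots,p\}$.

**C6.** $\|f\|_{L^\kappa(Q)}\le L\|f\|$ for every affine $f$. When $\kappa=\infty$, the left side means the $\psi_2$-norm under $Q$.

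Conditions C1–C5 are essentially those of CIL, with $p\ge n$ added and the lower bound on the error variance made explicit. Condition C6 is empty for $\kappa=2$, which is their setting. It holds with $\kappa=\infty$ for Gaussian test inputs. CIL also assume that $\|\Sigma_{J,J}^{-1}\Sigma_{J,j}\|_1$ is bounded. Our upper bounds do not need this, and the populations in our lower bounds satisfy it.

We use three classes of populations:

- $\mathcal M_n(\xi)$ consists of all populations satisfying C2–C6.
- $\mathcal W_n(\xi)$ consists of its correctly specified members, for which $E[y\mid x]=f^*(x)$.
- $\mathcal M_n^0$ consists of its members with $f^*=0$. This class does not depend on $\xi$.

Condition C1 is assumed throughout. All $o(1)$ and $O_p$ statements are uniform over the class concerned. The letter $C$ denotes a constant that depends only on the fixed parameters and an upper bound for $\xi$.

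Define
$$r=\frac1{1+\xi},\qquad \rho=\rho(\xi)=2-r=\frac{1+2\xi}{1+\xi},\qquad c_n=\Big(\frac{\log p}{n}\Big)^{1/2},$$
$$u_n=n^{-q/(1+q)},\qquad e_n=u_n(\log n)^{1/\eta+1/2},\qquad d_n=e_n(\log p)^{q/(1+q)} .$$
The sequences $c_n$ and $d_n$ are those of CIL. For $q>1$ their two rates coincide, so we omit that case.

Given weights $v_1,\dots,v_n$ and a level $h$, the greedy algorithm uses the first $n$ observations and starts from the intercept. At each step it adds the covariate having the largest absolute weighted correlation with the residual, and refits by weighted least squares. Let $S_k$ be the weighted residual sum of squares after $k$ steps, divided by $n$. The algorithm is stopped at
$$\hat k=\arg\min_{1\le k\le M_K/h}\{1+s_a(k+1)h^2\}S_k ,\tag{2.1}$$
where $M_K$ is a sufficiently small constant and $s_a$ is a sufficiently large one. Neither depends on $\xi$. Rescaling the weights has no effect. The two procedures are:

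- **OGA + HDIC**, denoted $\hat f_1$, with $v_t=1$ and $h=c_n$.
- **IWOGA + HDIWIC**, denoted $\hat f_2$, with $v_t=\min\{w(x_t),b_n\}$, $b_n=c_n^{-2/(1+q)}$, and $h=d_n$.

Write $\ell_i=\ell(\hat f_i)$. Let $\hat k_i$ be the number of steps of $\hat f_i$, and let $\hat\theta_i$ be its estimate of $\theta=(\alpha,\beta^\top)^\top$.

**Theorem 2.1** (Theorems 2.2 and 3.2 of CIL). *For every $\xi\ge0$, $\ell_2=O_p(d_n^\rho)$ on $\mathcal M_n(\xi)$ and $\ell_1=O_p(c_n^\rho)$ on $\mathcal W_n(\xi)$.*

We need a stronger form of this theorem, so Lemma 4.3 proves it directly under our conditions.

### 2.2 Main results

Let $\omega_n=u_n^{2-2/\kappa}(\log n)^{2/\eta}$ for $\kappa<\infty$, and $\omega_n=e_n^2$ for $\kappa=\infty$. The price of adaptation is
$$\pi_n(\xi)=\min\{e_n^{\rho},\ \omega_n\}.$$
For $\kappa=2$ it equals $e_n^\rho$. Our first result shows that every predictor pays this price on $\mathcal M_n^0$ or on $\mathcal W_n(\xi)$.

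**Theorem 2.2.** *There is $c_0>0$ with the following property. Fix $t\ge1$. For all large $n$ and all $\xi\ge0$, there are populations $\mathsf m_0\in\mathcal M_n^0$ and $\mathsf m_1\in\mathcal W_n(\xi)$ with the same input distributions such that every predictor satisfies*
$$\mathbb P_1\{\ell(\hat f)<\lambda\}^2\le e^t\,\mathbb P_0\{\ell(\hat f)>\lambda\},\qquad \lambda=c_0t^{q/(1+q)}\pi_n(\xi).$$
*Under $\mathbb P_i$, both the data and the loss refer to $\mathsf m_i$.*

The two populations differ only on a subpopulation of test mass about $u_n$, which appears $O_p(1)$ times in the training sample. Many covariates move together there. Misspecification on this subpopulation can therefore cancel many coefficients of size $e_n$ at once.

To attain the bound, we compare the two fits on the second half of the sample. Put
$$\hat D=\frac1n\sum_{t=n+1}^{2n}w(x_t)\big[\{y_t-\hat f_1(x_t)\}^2-\{y_t-\hat f_2(x_t)\}^2\big],\qquad N=\|\hat\theta_1-\hat\theta_2\|_1 .\tag{2.2}$$
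For $A\ge1$, define the margin
$$G=\begin{cases}Ae_n(N+N^2),&\kappa=2,\\ \min\{Ae_n(N+N^2),\,A^2\omega_n\},&\kappa>2.\end{cases}$$
For a tolerance $\tau\ge0$, let $\hat\tau=\tau+(\hat k_2+1)d_n^2$. The *validated predictor* is
$$\hat f_{\rm V}=\begin{cases}\hat f_1,&\hat D+G\le\hat\tau,\\ \hat f_2,&\text{otherwise}.\end{cases}$$
Both $A$ and $\tau$ may depend on $n$.

**Theorem 2.3.** *Each of the following holds with probability at least $1-C/A-o(1)$.*

*(i) On $\mathcal M_n(\xi)$, $\ \ell(\hat f_{\rm V})\le C(d_n^\rho+\tau)$.*

*(ii) On $\mathcal W_n(\xi)$,*
$$\ell(\hat f_{\rm V})\le Cc_n^\rho+CA^2\pi_n(\xi)\,\mathbf 1\Big\{\tau+\sum_{j=1}^p\min(\beta_j^2,d_n^2)<CA^2\pi_n(\xi)\Big\}.$$

Thus $\tau$ decides on which of the two classes the price is paid. Together, the theorems answer our question.

**Corollary 2.1.** *A single sequence of predictors can satisfy $\ell(\hat f)=O_p(d_n^\rho)$ on $\mathcal M_n(\xi)$ and $\ell(\hat f)=O_p(c_n^\rho)$ on $\mathcal W_n(\xi)$ for all $\xi\ge0$ if and only if*
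$$\gamma\ge\frac1\kappa\qquad\text{or}\qquad\frac{\log p}{n^{(1-q)/(1+q)}(\log n)^{1+2/\eta}}\to\infty .\tag{2.3}$$

Comparing two given fits is a one-dimensional problem, so $\pi_n(\xi)$ does not involve $\log p$. The two target rates grow with $\log p$, and eventually one of them absorbs the price. For Gaussian test inputs, (2.3) always holds. For polynomial $p$, it fails for every finite $\kappa$.

In the setting of CIL, the rules $\hat f_{\rm V}$ account for every attainable trade-off. For a class $\mathcal C$ of populations, let
$$R_n(\hat f,\mathcal C)=\inf\big\{\lambda:\ \sup\nolimits_{\mathcal C}\mathbb P\{\ell(\hat f)>\lambda\}\le1/5\big\}.$$

**Corollary 2.2.** *Let $\kappa=2$ and $\bar\xi<\infty$. There are constants $A$ and $C$ such that, for all large $n$ and every predictor $\hat f$, some $\tau\ge0$ gives*
$$R_n(\hat f_{\rm V},\mathcal C)\le C\,R_n(\hat f,\mathcal C)$$
*simultaneously for all $\mathcal C\in\{\mathcal M_n(\xi),\mathcal W_n(\xi):0\le\xi\le\bar\xi\}$.*

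**Remark 2.1.** The price disappears in two cases. Take $A=(d_n/e_n)^{1/4}\to\infty$, so that $A^2\pi_n(\xi)=o(d_n^\rho)$.

(a) If $\xi$ is known, then $\tau=d_n^\rho$ gives both rates of Theorem 2.1.

(b) Take $\tau=0$, which preserves the guarantee on every $\mathcal M_n(\xi)$. Suppose that a population in $\mathcal W_n(\xi)$ has ordered coefficients $|\beta|_{(j)}\ge j^{-1-\xi}/C$. Then $\sum_j\min(\beta_j^2,d_n^2)\ge d_n^\rho/C$, and $\hat f_{\rm V}$ attains $c_n^\rho$. This lower bound on the coefficients plays the role that self-similarity plays for confidence bands (Giné and Nickl, 2010).

## 3 Convergence rate of the spliced predictor

The MCPE penalizes any departure from $f^*$, even one that improves prediction. We now consider the excess test error
$$\mathcal E(\hat f)=E_Q\{y-\hat f(x)\}^2-E_Q\{y-f^*(x)\}^2 .$$
It equals $\ell(\hat f)$ if $\hat f$ is affine or the model is correct, so Section 2 settles the problem for linear predictors. In this section, $\kappa=2$ and $q<1$.

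The unweighted fit is hard to validate only where $w$ is large. This suggests the predictors
$$\hat f^{(b)}(x)=\hat f_1(x)\mathbf 1\{w(x)\le b\}+\hat f_2(x)\mathbf 1\{w(x)>b\}.$$
Let $\bar b=n^{1/(1+q)}$, and let $\mathcal B$ consist of $0$, $\infty$ and the powers of 2 in $[1,\bar b]$. Define $\hat D(b)$ as in (2.2), keeping only the terms with $w(x_t)\le b$. Put
$$u_n(b)=\{\min(b,\bar b)^{1-q}/n\}^{1/2},\qquad G(b)=u_n(b)(\log n)^{1/\eta+2}(N+N^2),$$
so that $u_n(\infty)=u_n$. The *spliced predictor* is
$$\hat f_{\rm S}=\hat f^{(\hat b)},\qquad \hat b=\max\{b\in\mathcal B:\hat D(b)+G(b)\le\tau\}.\tag{3.1}$$
The value $b=0$ always qualifies. Taking the largest index that passes a test follows Lepski (1990). Reverting to a baseline where data are scarce resembles safe policy improvement (Laroche et al., 2019).

Define
$$\phi_n(\delta)=\delta^{2-2r}(n\delta^2)^{-q/(1-q)},\qquad \delta_*=n^{-q/\{2q+r(1-q)\}}.$$
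Then $n^{-1/2}\le\delta_*\le u_n$, $\phi_n(\delta_*)=\delta_*^\rho$, and $\phi_n(u_n)=u_n^{3-2r}$. For $0\le\tau\le u_n^\rho$, set
$$\delta_\tau=\max\{\delta_*,\tau^{1/\rho}\},\qquad \Pi_n(\xi,\tau)=\max\{\phi_n(\delta_\tau),\phi_n(u_n)\}.$$
Up to logarithms, larger tolerances are covered by Theorem 2.3, which then gives the rate $c_n^\rho$.

**Theorem 3.1.** *Let $\xi\ge0$ and $0\le\tau\le u_n^\rho$.*

*(i) With probability $1-o(1)$,*
$$\mathcal E(\hat f_{\rm S})\le\ell_2+\tau\le Cd_n^\rho+\tau\quad\text{on }\mathcal M_n(\xi),$$
$$\mathcal E(\hat f_{\rm S})\le Cc_n^\rho+(\log n)^C\,\Pi_n(\xi,\tau)\quad\text{on }\mathcal W_n(\xi).$$

*(ii) For all large $n$, there are $\mathsf m_0\in\mathcal M_n^0$ and $\mathsf m_1\in\mathcal W_n(\xi)$ with the same input distributions such that every predictor satisfies*
$$\mathbb P_1\{\mathcal E(\hat f)<\Pi_n(\xi,\tau)/6400\}^2\le e\,\mathbb P_0\{\mathcal E(\hat f)>\tau/20\}.$$

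With $\tau=0$, the spliced predictor does not use $\xi$, and with high probability it is no worse than IWOGA + HDIWIC. Its price is $\max\{\delta_*^\rho,u_n^{3-2r}\}$. For every $\xi>0$, this is polynomially smaller than the price $e_n^\rho$ for linear predictors. When $q=1/3$ and $\xi=1$, we have $\phi_n\equiv n^{-1/2}$, which gives the middle row of the table in Section 1.

For $\xi=0$, however, $\Pi_n(0,\tau)=u_n$. Taking $\tau=u_n$ in (ii) shows that if $\gamma<\min\{(1-q)/(1+q),1/2\}$, no predictor attains both rates of Theorem 2.1 for all $\xi$, even in excess test error.

Our upper bounds use the true weights. The lower bounds remain valid when the weights must be estimated, but we do not claim that they are then attained.

## 4 Proofs of the theorems and corollaries

Section 4.1 collects the lemmas. Sections 4.2 and 4.3 prove the results of Section 2, and Section 4.4 proves Theorem 3.1. We take $n$ large throughout.

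Put $a=2\xi/(1+2\xi)$, so that
$$\frac1{1-a}\ge\frac1{1-a/2}=\rho,\qquad\rho(1-a)=r,\qquad\frac{\rho a}2=1-r.\tag{4.1}$$
For $0\le h\le1$ and $X\ge0$, Young's inequality then gives
$$Ch(X^a+X^{a/2})\le X/8+C'h^\rho.\tag{4.2}$$
The bound for the term $X^{a/2}$ holds for all $h\ge0$.

### 4.1 Some basic lemmas

Write $g_b=\min\{w/b,1\}$. Since $g_b\le(w/b)^q$, C3 gives $E_Qg_b\le Lb^{-q}$.

**Lemma 4.1.** *Fix $\nu\in(0,2]$. If $1\le b\le n$ and $\|Z\|_{\psi_\nu}\le1$ under $Q$, then for every real $k\ge1$,*
$$E_Q[g_b|Z|^k]\le b^{-q}(Ck\log n)^{k/\nu}.$$

*Proof.* The event $|Z|\le(2\log n)^{1/\nu}$ contributes at most $Lb^{-q}(2\log n)^{k/\nu}$. Its complement has probability at most $2n^{-2}$. By the Cauchy–Schwarz inequality, the complement contributes at most $(Ck)^{k/\nu}/n$, and $1/n\le b^{-q}$. ∎

Let $z=(1,(x-E_Qx)^\top)^\top$, with coordinates $z_0,\dots,z_p$, and let $\langle U,V\rangle_n=n^{-1}\sum_{t\le n}v_tU_tV_t$. We treat two cases together.

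- *Case 1:* the population is in $\mathcal W_n(\xi)$, $v_t=1$, $h=c_n$, and $\Gamma=E_Pzz^\top$.
- *Case 2:* the population is in $\mathcal M_n(\xi)$, $v_t=\min\{w(x_t),b_n\}$, $h=d_n$, and $\Gamma=E_Qzz^\top$.

**Lemma 4.2.** *There is a constant $B$, independent of $\xi$, such that in both cases $\lambda_{\min}(\Gamma)\ge1/B$, $\max_j\Gamma_{jj}\le B$, and $E_Qzz^\top\preceq B\Gamma$. Moreover, with probability $1-o(1)$,*
$$\max_{i,j}|\langle z_i,z_j\rangle_n-\Gamma_{ij}|\le Bh,\qquad\max_j|\langle z_j,\varepsilon\rangle_n|\le Bh,\qquad B^{-1}\le\|\varepsilon\|_n^2\le B.\tag{4.3}$$

*Proof.* We have $E_Qzz^\top=\operatorname{diag}(1,\Sigma^{te})$. In Case 1, for $\Delta=(\Delta_0,\Delta')$,
$$\Delta^\top\Gamma\Delta=\{\Delta_0+\Delta'^\top(E_Px-E_Qx)\}^2+\Delta'^\top\Sigma^{tr}\Delta'.$$
By C4, a constant multiple of this bounds $\|\Delta'\|_2^2$, $\Delta_0^2$ and $\Delta'^\top\Sigma^{te}\Delta'$. Together with C2, this proves the claims about $\Gamma$.

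Let $T=L(8\log n)^{1/\eta}$ and $\varepsilon'=\varepsilon\mathbf 1\{|\varepsilon|\le T\}$. Take expectations under $P$ in Case 1 and under $Q$ in Case 2. Then $E[z\varepsilon]=0$, and Hölder's inequality gives
$$E[\|z\|_\infty|\varepsilon-\varepsilon'|]\le C(\log p)^{1/2}n^{-4}\le Cn^{-3}.$$
In Case 2 we have $v\le w$. Hence, by Markov's inequality, in both cases replacing $\varepsilon$ by $\varepsilon'$ changes every $\langle z_j,\varepsilon\rangle_n$ and $E[z_j\varepsilon]$ by at most $1/n$, with probability $1-o(1)$.

We use Bernstein's inequality in the following form (Massart, 2007, Proposition 2.9). If $E|V|^k\le k!\,\sigma^2M^{k-2}$ for all integers $k\ge2$, then the average of $n$ independent copies of $V$ is within $C(\sigma c_n+Mc_n^2)$ of $EV$, with probability at least $1-2p^{-3}$.

In Case 1, this applies to $z_iz_j$ and $z_j\varepsilon'$ with $\sigma=C$ and $M=CT$. The deviations are at most $Cc_n$, since $Tc_n\to0$.

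In Case 2, put $b=b_n$, so that $b^{-q}=bc_n^2$. Suppose that $\|Z\|_{\psi_\nu}\le1$ under $Q$, with $\nu\in\{1,2\}$. By Lemma 4.1,
$$E_P|vZ|^k\le b^{k-1}E_Q[g_b|Z|^k]\le k!\,c_n^2M^k,\qquad M=Cb(\log n)^{1/\nu}.$$
The deviation is thus at most $Cb^{-q}(\log n)^{1/\nu}$. So is the bias, because $|E_P[vZ]-E_QZ|\le E_Q[g_b|Z|]$. Apply this to $Z=z_iz_j/C$ with $\nu=1$, and to $Z=z_j\varepsilon'/(CT)$ with $\nu=2$. Since $\eta\le2$, both resulting errors are at most $Cd_n$. A union bound gives the first two parts of (4.3).

The last part follows from Chebyshev's inequality. In Case 2, the bias is at most $E_Q[g_b\varepsilon^2]=o(1)$ and the variance is at most $bE_Q[\varepsilon^4]/n=o(1)$. ∎

The next lemma contains Theorem 2.1. Its second inequality bounds the $\ell_1$ error by a power of the *realized* loss, which is what makes the margin $G$ sharp. The recursion in the proof is of the kind used by DeVore and Temlyakov (1996) and Ing (2020).

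**Lemma 4.3.** *In Case $i$, on the event (4.3),*
$$\ell_i+(\hat k_i+1)h^2\le Ch^\rho,\qquad\|\hat\theta_i-\theta\|_1\le C\ell_i^{a/2}.$$

*Proof.* Express coefficients in the basis $z$. Since $\|E_Qx\|_\infty\le C$, this changes $\ell_1$ norms by at most a constant factor.

After $k\le M_K/h$ steps, let $J_k$ be the selected set, including the intercept, and let $\Delta_k$ be the coefficient error. Put $Y_k=\Delta_k^\top\Gamma\Delta_k$ and $X_k=S_k-\|\varepsilon\|_n^2$. Outside $J_k$ we have $\Delta_k=-\beta$, so C5 gives
$$\|\beta_{J_k^c}\|_1\le L\|\Delta_k\|_2^a,\qquad\|\Delta_k\|_1\le\sqrt{k+1}\,\|\Delta_k\|_2+L\|\Delta_k\|_2^a.\tag{4.4}$$
The residual is $R_k=\varepsilon-z^\top\Delta_k$. By (4.3) and (4.4),
$$|X_k-Y_k|\le Bh\|\Delta_k\|_1^2+2Bh\|\Delta_k\|_1\le C_1h\big\{(k+1)Y_k+\sqrt{(k+1)Y_k}+Y_k^a+Y_k^{a/2}\big\},$$
where $C_1$ depends only on $B$ and $L$. Choose $M_K\le1/(16C_1)$. Since $(k+1)h\le2M_K$, (4.2) yields
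$$|X_k-Y_k|\le Y_k/2+2C_1^2(k+1)h^2+Ch^\rho.\tag{4.5}$$

*Step I: the greedy path.* Let $m=\lfloor M_Kh^{-r}\rfloor$, so that $(m+1)h^2\le Ch^\rho$. We claim that $X_m\le Ch^\rho$.

We may assume $X_m>h^\rho$. Since $X_k$ is nonincreasing, (4.5) gives $Y_k\le CX_k$ for all $k\le m$. Let $V_k=\max_j|\langle R_k,z_j\rangle_n|$. The residual is orthogonal to the selected coordinates, so
$$X_k\le2|\langle R_k,z^\top\Delta_k\rangle_n|\le2V_k\|\beta_{J_k^c}\|_1\le CV_kX_k^{a/2}.$$
The next step reduces $S_k$ by at least $V_k^2/\max_j\|z_j\|_n^2$. Therefore $X_k-X_{k+1}\ge X_k^{2-a}/C$ for $k<m$. By convexity of $X\mapsto X^{a-1}$,
$$X_{k+1}^{a-1}-X_k^{a-1}\ge(1-a)X_k^{a-2}(X_k-X_{k+1})\ge1/C.$$
Summing over $k$ and using (4.1) gives $X_m\le Cm^{-1/(1-a)}\le Ch^\rho$.

*Step II: the criterion.* By (4.3) and (4.5), $S_k\ge1/(2B)$ along the whole path. Also $S_m\le2B$. Comparing $\hat k$ with $m$ in (2.1), we obtain
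$$X_{\hat k}+s_a(\hat k+1)h^2/(2B)\le X_m+2Bs_a(m+1)h^2\le Ch^\rho.$$
If $s_a\ge2B(2C_1^2+1)$, then (4.5) gives $Y_{\hat k}/2+(\hat k+1)h^2\le Ch^\rho$. Since $\ell_i\le BY_{\hat k}$, the first assertion follows.

It also follows that
$$\sqrt{\hat k+1}\,\|\Delta_{\hat k}\|_2^{1-a}\le Ch^{-r/2+\rho(1-a)/2}=C.$$
Hence (4.4) gives $\|\Delta_{\hat k}\|_1\le C\|\Delta_{\hat k}\|_2^a$. Finally, $\|\Delta_{\hat k}\|_2^2\le L\ell_i$ by C4. ∎

The next lemma holds for all $q\le1$ and all $\kappa$. Put $D(b)=\mathcal E(\hat f^{(b)})-\ell_2$, so that $D(\infty)=\ell_1-\ell_2$.

**Lemma 4.4.** *Condition on a first half-sample that satisfies (4.3) in Case 2.*

*(i) For $b\in[1,\bar b]\cup\{\infty\}$,*
$$E|\hat D(b)-D(b)|\le Cu_n(b)(\log n)^{1/\eta+1/2}(N+N^2).$$

*(ii) With conditional probability at least $1-C/A-o(1)$,*
$$|\hat D-(\ell_1-\ell_2)|\le G+(\ell_1+\ell_2)/2.\tag{4.6}$$

*Proof.* Let $f=\hat f_1-\hat f_2$ and $\zeta=y-\hat f_2(x)$. The difference of squared errors in (2.2) is $f^2-2f\zeta$. Under $Q$ we have $\|f\|_{\psi_2}\le CN$, and Lemma 4.3 gives $\|\zeta\|_{\psi_\eta}\le C$.

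For a function $U$ of $(x,y)$, write
$$\operatorname{Err}_b(U)=\frac1n\sum_{t>n}w(x_t)\mathbf 1\{w(x_t)\le b\}U_t-E_Q[U\mathbf 1\{w\le b\}].$$
For finite $b$, this has mean zero and variance at most $(b/n)E_Q[g_bU^2]$.

For $b=\infty$, split at $\bar b$, and note that $\bar b/n=\bar b^{-q}=u_n$. The part with $w>\bar b$ has mean absolute value at most $2E_Q[g_{\bar b}|U|]\le2(Lu_nE_Q[g_{\bar b}U^2])^{1/2}$. Hence
$$E|\operatorname{Err}_\infty(U)|\le C\big(u_nE_Q[g_{\bar b}U^2]\big)^{1/2}.\tag{4.7}$$
In either case, Lemma 4.1 gives
$$E|\operatorname{Err}_b(U)|\le Cu_n(b)(\log n)^{1/\nu}\|U\|_{\psi_\nu}.\tag{4.8}$$
Now $\|f^2\|_{\psi_1}=\|f\|_{\psi_2}^2$, and $\|f\zeta\|_{\psi_\nu}\le C\|f\|_{\psi_2}$ for $1/\nu=1/\eta+1/2$. This proves (i). By Markov's inequality,
$$|\hat D-(\ell_1-\ell_2)|\le Ae_n(N+N^2)\tag{4.9}$$
with probability at least $1-C/A$, which proves (ii) for $\kappa=2$.

For $\kappa>2$, we claim that
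$$E|\operatorname{Err}_\infty(f\zeta)|\le C\omega_n^{1/2}\|f\|,\qquad E|\operatorname{Err}_\infty(f^2)|\le o(1)\|f\|^2.\tag{4.10}$$
For $\kappa=\infty$, this follows from (4.8) and C6. For finite $\kappa$, Hölder's inequality and Lemma 4.1 give
$$E_Q[g_{\bar b}f^2\zeta^2]\le L^2\|f\|^2\big(E_Q[g_{\bar b}|\zeta|^{2\kappa/(\kappa-2)}]\big)^{1-2/\kappa}\le C\|f\|^2u_n^{1-2/\kappa}(\log n)^{2/\eta}.$$
With (4.7), this proves the first claim. For the second, split $f^2$ at $u_n^{-2/\kappa}\|f\|^2$. By (4.7), the lower part contributes at most $Cu_n^{1-2/\kappa}\|f\|^2$. The upper part contributes at most twice its $Q$-mean, which has the same bound by C6.

By (4.10) and Markov's inequality, with probability at least $1-C/A-o(1)$,
$$|\hat D-(\ell_1-\ell_2)|\le\|f\|^2/8+A\omega_n^{1/2}\|f\|/2\le\|f\|^2/4+A^2\omega_n.$$
Since $\|f\|^2\le2(\ell_1+\ell_2)$, this and (4.9) imply (4.6). ∎

All lower bounds involving misspecification use one construction. Take $u\in(0,1)$, $\chi\in(0,1/2]$, numbers $\mu$ and $T$, and disjoint blocks $B_1,\dots,B_K\subset\{1,\dots,p\}$ of size $s\ge1$. Put $\vartheta=\chi u\mu T/(1+su\mu^2)$, and suppose that
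$$4\le\mu\le T,\qquad\max(\mu^2,T^\eta)\le\log(1/u),\qquad su\mu^2\le16,\qquad\vartheta\le1,\qquad s\vartheta^r\le8.\tag{4.11}$$

Let $U_0,\dots,U_p$ be uniform on $[-\sqrt3,\sqrt3]$, let $\sigma_1,\dots,\sigma_K$ be fair signs, and let $I\in\{0,1\}$, all independent. Set
$$x=(U_1,\dots,U_p)^\top+\mu I\sum_{i=1}^K\sigma_i\mathbf 1_{B_i},\qquad Q(I=1)=u,\qquad P(I=1)=u^{1+1/q}.$$
Since $\mu>2\sqrt3$, both $I$ and $I\sigma_i$ are functions of $x$. Define
$$F_i(x)=\vartheta\mathbf 1_{B_i}^\top x,\qquad\Psi_i(x)=\chi TI\sigma_i .$$
Let $\sigma_0$ be a further sign, with $U_0$ independent of $(x,\sigma_0)$. Consider the populations
$$\begin{aligned}
\mathsf m_1:&\quad y=F_1(x)+TI\sigma_0+U_0,&&E[\sigma_0\mid x]=0,\\
\mathsf m_0:&\quad y=F_1(x)+TI\sigma_0+U_0,&&E[\sigma_0\mid x]=-\chi I\sigma_1,\\
\mathsf m^{(i)}:&\quad y=TI\sigma_0+U_0,&&E[\sigma_0\mid x]=\chi I\sigma_i .
\end{aligned}$$

**Lemma 4.5.** *Assume (4.11). If $2<\kappa<\infty$, assume also that $K=1$ and $s\mu^2u^{2/\kappa}\le1$. If $\kappa=\infty$, assume that $K=s=1$. Then:*

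*(i) $F_i$ is the $L^2(Q)$ projection of $\Psi_i$ onto the affine functions. The $F_i$ are orthogonal, and $\|F_i\|^2\ge s\vartheta^2$.*

*(ii) $\mathsf m_0\in\mathcal M_n^0$; $\mathsf m_1\in\mathcal W_n(\xi)$ with $f^*=F_1$; and $\mathsf m^{(i)}\in\mathcal M_n(\xi)$ with $f^*=F_i$.*

*(iii) Every event $\Omega$ determined by the data satisfies $\mathbb P_1(\Omega)^2\le\exp(4nu^{1+1/q}\chi^2)\,\mathbb P_0(\Omega)$.*

*Proof.* The inputs are centered, and
$$\Sigma^{te}=I_p+u\mu^2\sum_i\mathbf 1_{B_i}\mathbf 1_{B_i}^\top,\qquad E_Q\Psi_i=0,\qquad E_Q[x\Psi_i]=\chi u\mu T\,\mathbf 1_{B_i}.$$
This proves (i). The regression functions of $\mathsf m_1$, $\mathsf m_0$ and $\mathsf m^{(i)}$ are $F_1$, $F_1-\Psi_1$ and $\Psi_i$. Their best linear predictors are therefore as stated. We check the conditions in turn.

- **C2.** By (4.11), $\|\mu I\|_{\psi_2}\le1$ and $\|TI\|_{\psi_\eta}\le1$ under both distributions. Since $s\vartheta\le8$, all errors are bounded by $C(1+TI)$. Their variances are at least $\operatorname{Var}U_0=1$.
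- **C3.** We have $w=u^{-1/q}$ on $\{I=1\}$ and $w\le1$ elsewhere, so $E_Qw^q\le2$.
- **C4.** $\Sigma^{tr}$ has the form of $\Sigma^{te}$ with $u^{1+1/q}$ in place of $u$. Both dominate $I_p$, and their difference has norm at most 16.
- **C5.** If $J$ meets the support of $\beta=\vartheta\mathbf 1_{B_i}$ in $k\ge1$ points, then $\|\beta_J\|_1/\|\beta_J\|_2^a=(k\vartheta^r)^{1-a/2}\le8$.
- **C6.** Let $\kappa>2$ and $f=\alpha'+\beta'^\top x$. Then $\|f\|^2\ge\alpha'^2+\|\beta'\|_2^2$, and $|f|\le|\alpha'+\sum_j\beta'_jU_j|+\|\beta'\|_2\sqrt s\,\mu I$. The first term has $\psi_2$-norm at most $C\|f\|$. By assumption, the second has $L^\kappa$-norm at most $\|f\|$, or $\psi_2$-norm at most $\|f\|$ if $\kappa=\infty$.

The block structure also gives $\|\Sigma_{J,J}^{-1}\Sigma_{J,j}\|_1<1$ for $j\notin J$ and both covariance matrices, as stated in Section 2.1.

For one observation, the likelihood ratio of $\mathsf m_1$ to $\mathsf m_0$ has second moment $1+u^{1+1/q}\chi^2/(1-\chi^2)$ under $\mathsf m_0$. Part (iii) follows by independence and the Cauchy–Schwarz inequality, as in Brown and Low (1996). ∎

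### 4.2 Proofs of Theorems 2.2 and 2.3

**Proof of Theorem 2.2.** Apply Lemma 4.5 with $K=1$ and
$$u=(t/n)^{q/(1+q)},\qquad\chi=\tfrac12,\qquad\mu=\{\log(1/u)\}^{1/2},\qquad T=\{\log(1/u)\}^{1/\eta}.\tag{4.12}$$
Take $s=\lfloor\min\{(u\mu T)^{-r},\,u^{-2/\kappa}\mu^{-2}\}\rfloor$ if $\kappa<\infty$, and $s=1$ otherwise. Then
$$1\le s\le1/u\le\sqrt n,\qquad su\mu^2\le1,\qquad u\mu T/4\le\vartheta\le u\mu T/2,$$
so the assumptions of the lemma hold. For finite $\kappa$,
$$\|F_1\|^2\ge s\vartheta^2\ge\tfrac1{32}\min\{(u\mu T)^\rho,\ u^{2-2/\kappa}T^2\}.\tag{4.13}$$
For $\kappa=\infty$, $\|F_1\|^2\ge(u\mu T)^2/16$.

Now $u=t^{q/(1+q)}u_n$, every exponent of $u$ in these bounds is at least 1, and $\log(1/u)\ge q\log n/4$ for large $n$. Hence $\|F_1\|^2\ge4\lambda$ for a constant $c_0$ that does not depend on $t$ or $\xi$.

Let $\Omega=\{\|\hat f-F_1\|^2<\lambda\}$. On $\Omega$ we have $\|\hat f\|^2>\lambda$, and $\|\hat f\|^2$ is the loss under $\mathsf m_0$. Since $4nu^{1+1/q}\chi^2=t$, Lemma 4.5(iii) completes the proof. ∎

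**Proof of Theorem 2.3.** We work on the event that (4.6) holds and that (4.3) holds in Case 2. For (ii), we also require (4.3) in Case 1.

*Step I: proof of (i).* If $\hat f_2$ is selected, Lemma 4.3 applies. If $\hat f_1$ is selected, (4.6) gives $\ell_1-\ell_2\le\hat\tau+(\ell_1+\ell_2)/2$. Thus
$$\ell_1\le3\ell_2+2\hat\tau\le C(d_n^\rho+\tau).$$

*Step II: proof of (ii).* Since $\ell_1\le Cc_n^\rho$, we may suppose that $\hat f_2$ is selected. Applying Lemma 4.3 to both fits gives
$$N+N^2\le C(\ell_1+\ell_2)^{a/2}.\tag{4.14}$$
By (4.2),
$$Ae_n(N+N^2)\le(\ell_1+\ell_2)/8+C(Ae_n)^\rho.$$
Hence $G\le(\ell_1+\ell_2)/8+CA^2\pi_n(\xi)$ for every $\kappa$. The selection rule and (4.6) now give
$$\hat\tau<\hat D+G\le\tfrac32\ell_1-\tfrac12\ell_2+2G\le\tfrac74\ell_1-\tfrac14\ell_2+CA^2\pi_n(\xi).$$
That is, for some constant $C_2$,
$$\ell_2+4\hat\tau\le7\ell_1+C_2A^2\pi_n(\xi).\tag{4.15}$$
This proves (ii) when the indicator equals one.

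The fit $\hat f_2$ uses $\hat k_2$ covariates. By C4, the omitted coefficients have sum of squares at most $L\ell_2$. Therefore
$$\tau+\sum_j\min(\beta_j^2,d_n^2)\le\hat\tau+L\ell_2\le2L(\ell_2/2+4\hat\tau).$$
If the left side is at least $2LC_2A^2\pi_n(\xi)$, then (4.15) gives $\ell_2\le14\ell_1\le Cc_n^\rho$. ∎

### 4.3 Proofs of Corollaries 2.1 and 2.2

**Proof of Corollary 2.1.** The second condition in (2.3) says that $e_n=o(c_n)$. By C1,
$$e_n=u_n^{1+o(1)},\qquad d_n=u_n^{1-\gamma+o(1)},\qquad\omega_n=u_n^{2-2/\kappa+o(1)}.$$

*Step I: sufficiency.* If $e_n=o(c_n)$, take $\tau=0$ and $A=(c_n/e_n)^{1/2}\to\infty$. Then $A^2\pi_n(\xi)\le(A^2e_n)^\rho=c_n^\rho$, and Theorem 2.3 gives both rates.

If $\gamma\ge1/\kappa$, take $A=\log n$ and $\tau=\omega_n(\log n)^3$. The indicator in Theorem 2.3 is eventually zero. Moreover, $\tau=o(d_n^\rho)$ for each $\xi$, because $(1-\gamma)\rho<2-2/\kappa$.

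*Step II: necessity.* Suppose that $\gamma<1/\kappa$ and that $c_n=O(e_n)$ along a subsequence. Since $\rho$ ranges over $[1,2)$, we can choose $\xi$ and $\xi'$ with
$$2-2/\kappa<\rho(\xi)<(1-\gamma)\rho(\xi').$$
Then $\pi_n(\xi)=e_n^{\rho(\xi)}$ eventually, and $d_n^{\rho(\xi')}=o(\pi_n(\xi))$.

Suppose that $\ell(\hat f)=O_p(d_n^{\rho(\xi')})$ on $\mathcal M_n(\xi')$. This class contains $\mathcal M_n^0$, so the right side in Theorem 2.2 tends to zero for each fixed $t$. Hence
$$\sup_{\mathcal W_n(\xi)}\mathbb P\big\{\ell(\hat f)\ge c_0t^{q/(1+q)}e_n^{\rho(\xi)}\big\}\to1.$$
Since $t$ is arbitrary, $\ell(\hat f)$ is not $O_p(c_n^{\rho(\xi)})$ on $\mathcal W_n(\xi)$. ∎

**Proof of Corollary 2.2.**

*Step I: each class separately.* We show that every predictor satisfies
$$R_n(\hat f,\mathcal M_n(\xi))\ge d_n^\rho/C,\qquad R_n(\hat f,\mathcal W_n(\xi))\ge c_n^\rho/C.\tag{4.16}$$
We use Fano's inequality. If $K$ distributions are each within Kullback–Leibler divergence $H$ of a common distribution, then every test among them has maximal error probability at least $1-(H+\log2)/\log K$.

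For the first bound, use $\mathsf m^{(1)},\dots,\mathsf m^{(K)}$ with (4.12) and the same $s$, now with $t=(\log p)/4$ and $K=\lfloor\sqrt p\rfloor$. The blocks fit because $s\le\sqrt n\le\sqrt p$. By C1, $u\mu T\asymp d_n$. Thus (4.13) gives $\|F_i-F_{i'}\|^2\ge d_n^\rho/C$ for $i\ne i'$. The divergence from the model with a fair sign $\sigma_0$ is at most $2nu^{1+1/q}\chi^2=(\log p)/8$. The maximal error probability is therefore at least $3/4-o(1)$, which proves the bound.

The second bound is classical (compare Raskutti et al., 2011), and we recall the argument. Take $P=Q$, with standard Gaussian inputs and independent standard Gaussian noise. Let $s=\lfloor c_n^{-r}\rfloor\le\sqrt p$. For $p\ge4s$, there is a family of $s$-subsets of $\{1,\dots,p\}$ with pairwise symmetric differences at least $s/2$ and log-cardinality at least $s\log(p/s)/5$ (Massart, 2007, Lemma 4.10). For $J$ in this family, set $\beta=c'c_n\mathbf 1_J$. These populations lie in $\mathcal W_n(\xi)$, and their squared separation is of order $c_n^\rho$. Their divergence from the model with $\beta=0$ is $c'^2s\log p$. Fano's inequality applies if the constant $c'$ is small.

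*Step II: choice of $\tau$.* Fix $A$ so that the probability in Theorem 2.3 exceeds $4/5$ for all $\xi\le\bar\xi$. With $C$ from that theorem, put
$$\tau_0=\min\{1,R_n(\hat f,\mathcal M_n^0)\},\qquad\tau=CA^2\tau_0/c_0.$$
On $\mathcal M_n(\xi)$, the assertion follows from Theorem 2.3(i), (4.16), and $\mathcal M_n^0\subset\mathcal M_n(\xi)$.

Now consider $\mathcal W_n(\xi)$. If $\tau_0\ge c_0\pi_n(\xi)$, the indicator in Theorem 2.3(ii) vanishes and (4.16) suffices. Otherwise, Theorem 2.2 with $t=1$ gives
$$\mathbb P_1\{\ell(\hat f)\ge c_0\pi_n(\xi)\}\ge1-\sqrt{e/5}>1/5.$$
Thus $R_n(\hat f,\mathcal W_n(\xi))\ge c_0\pi_n(\xi)$. Together with (4.16), this matches Theorem 2.3(ii). ∎

### 4.4 Proof of Theorem 3.1

*Step I: the bound on $\mathcal M_n(\xi)$.* The grid $\mathcal B$ has $O(\log n)$ points. By Lemma 4.4(i), Markov's inequality and a union bound, with probability $1-o(1)$,
$$|\hat D(b)-D(b)|\le G(b)\qquad\text{for all }b\in\mathcal B.\tag{4.17}$$
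Hence $D(\hat b)\le\tau$. With Lemma 4.3, this is the first assertion of (i).

*Step II: the bound on $\mathcal W_n(\xi)$.* Assume (4.17), and assume (4.3) in both cases. Let
$$H(b)=E_Q[(\hat f_2-f^*)^2\mathbf 1\{w>b\}].$$
This function is nonincreasing, is at most $\ell_2$, and vanishes at $b=\infty$. Since the model is correct,
$$\mathcal E(\hat f^{(b)})\le\ell_1+H(b).\tag{4.18}$$

Define $\delta$ by $\delta^\rho=\ell_2+\tau$. If $\ell_1>\delta^\rho/4$, then $\mathcal E(\hat f_{\rm S})\le5\ell_1$, which suffices. Suppose therefore that $\ell_1\le\delta^\rho/4$.

Let $\Lambda=C(\log n)^{1/\eta+2}$, with $C$ large. By (4.1), (4.14) and Lemmas 4.1 and 4.3,
$$G(b)\le\Lambda u_n(b)\delta^{1-r}/4,\qquad H(b)\le\Lambda\delta^{2-2r}b^{-q},\tag{4.19}$$
the second bound holding for $1\le b\le\bar b$. By (4.17) and (4.18),
$$\hat D(b)+G(b)\le\ell_1+H(b)+2G(b)-\ell_2.$$
Consequently, for $b\in\mathcal B$,
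$$\max\{G(b),H(b)\}\le\delta^\rho/4\quad\text{implies}\quad\hat b\ge b.\tag{4.20}$$

It remains to show that $H(\hat b)\le\Lambda^C\Pi_n(\xi,\tau)$. The function $\phi_n$ is a multiple of a power function. It is therefore monotone, and changing its argument by a factor of at most $\Lambda$ changes its value by a factor of at most $\Lambda^C$. There are three cases.

(a) Suppose $\delta\ge\Lambda u_n$. Then (4.19) and (4.20) give $\hat b=\infty$, so $H(\hat b)=0$.

(b) Suppose $\delta\le\Lambda\delta_*$. Since $\tau^{1/\rho}\le\delta$, we have $\delta_*\le\delta_\tau\le\Lambda\delta_*$. Hence
$$H(\hat b)\le\delta^\rho\le\Lambda^2\phi_n(\delta_*)\le\Lambda^C\phi_n(\delta_\tau).$$

(c) Suppose $\Lambda\delta_*<\delta<\Lambda u_n$. Then $b_0=(n\delta^2/\Lambda^2)^{1/(1-q)}$ lies in $[1,\bar b]$. Choose $b\in\mathcal B$ with $b_0/2<b\le b_0$. By (4.19), $G(b)\le\delta^\rho/4$ and $H(b)\le\Lambda^C\phi_n(\delta)$.

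If $H(b)\le\delta^\rho/4$, then (4.20) gives $H(\hat b)\le H(b)$. Otherwise, $H(\hat b)\le\delta^\rho<4H(b)$. In both cases $H(\hat b)\le4\Lambda^C\phi_n(\delta)$. Since $\delta_\tau\le\delta\le\Lambda u_n$, we have $\phi_n(\delta)\le\Lambda^C\Pi_n(\xi,\tau)$. This completes the proof of (i).

*Step III: the lower bound.* Choose $\delta\in\{\delta_\tau,u_n\}$ with $\phi_n(\delta)=\Pi_n(\xi,\tau)$. Apply Lemma 4.5 with
$$u=(n\delta^2)^{-q/(1-q)},\qquad\chi=\frac{\delta}{2u},\qquad\mu=T=4,\qquad s=\lfloor\delta^{-r}\rfloor,\qquad K=1.$$
Since $\delta_*\le\delta\le u_n$, we have
$$\delta\le u_n\le u\le\delta_*^r\le\delta^r.$$
Hence $u\to0$, $\chi\le1/2$, $su\le1$, $s\le\sqrt n$, and $8\delta/17\le\vartheta\le8\delta$. Thus (4.11) holds. Moreover,
$$4nu^{1+1/q}\chi^2=1,\qquad\|F_1\|^2\ge\delta^\rho/10,\qquad\|\Psi_1\|^2=4\delta^2/u.\tag{4.21}$$

Write $\hat f=F_1+V$. Under $\mathsf m_1$, the excess test error is $\|V\|^2$. Under $\mathsf m_0$, the regression function is $F_1-\Psi_1$, which is orthogonal to $F_1$. The excess test error is then
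$$\|\hat f\|^2-2E_Q[\hat f(F_1-\Psi_1)]=\|F_1\|^2+\|V\|^2+2E_Q[V\Psi_1]\ge\|F_1\|^2-2\|V\|\,\|\Psi_1\|.$$

Let $\Omega=\{\|V\|^2<\phi_n(\delta)/6400\}$. Since $\phi_n(\delta)=\delta^{2\rho-2}u$, (4.21) shows that $\|V\|^2<\|F_1\|^4/(16\|\Psi_1\|^2)$ on $\Omega$. On this event, the excess test error under $\mathsf m_0$ therefore exceeds
$$\|F_1\|^2/2\ge\delta^\rho/20\ge\tau/20.$$
Lemma 4.5(iii) now gives (ii). ∎

## References

Armstrong, T. B., Kline, P. and Sun, L. (2023). Adapting to misspecification. arXiv:2305.14265.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *The Annals of Statistics* 24, 2524–2535.

Cao, Y.-S., Imori, S. and Ing, C.-K. (2025). High-dimensional importance-weighted information criteria: Theory and optimality. arXiv:2505.06531. Cited as CIL.

DeVore, R. A. and Temlyakov, V. N. (1996). Some remarks on greedy algorithms. *Advances in Computational Mathematics* 5, 173–187.

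Ge, J., Tang, S., Fan, J., Ma, C. and Jin, C. (2024). Maximum likelihood estimation is all you need for well-specified covariate shift. *International Conference on Learning Representations*.

Giné, E. and Nickl, R. (2010). Confidence bands in density estimation. *The Annals of Statistics* 38, 1122–1170.

Gogolashvili, D., Zecchin, M., Kanagawa, M., Kountouris, M. and Filippone, M. (2023). When is importance weighting correction needed for covariate shift adaptation? arXiv:2303.04020.

Hanneke, S., Kpotufe, S. and Mahdaviyeh, Y. (2023). Limits of model selection under transfer learning. arXiv:2305.00152.

Imori, S. and Ing, C.-K. (2025). Prediction and variable selection in high-dimensional misspecified regression models under covariate shift. Manuscript, as described by Cao, Imori and Ing (2025).

Ing, C.-K. (2020). Model selection for high-dimensional linear regression with dependent observations. *The Annals of Statistics* 48, 1959–1980.

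Laroche, R., Trichelair, P. and Tachet des Combes, R. (2019). Safe policy improvement with baseline bootstrapping. *International Conference on Machine Learning*.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35, 454–466.

Liu, H. and Gao, C. (2017). Density estimation with contaminated data: Minimax rates and theory of adaptation. arXiv:1712.07801.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Lecture Notes in Mathematics 1896. Springer.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory* 57, 6976–6994.

Shimodaira, H. (2000). Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference* 90, 227–244.

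Sugiyama, M., Krauledat, M. and Müller, K.-R. (2007). Covariate shift adaptation by importance weighted cross validation. *Journal of Machine Learning Research* 8, 985–1005.

Zhang, Y., Xie, T. and Zhang, X. (2026). Handling covariate shift by model averaging. arXiv:2608.14025.
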